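# The Exact Regret Exponent of Adaptive Q-Learning with Inherited Estimates at a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ye and Chen bounded the regret of adaptive $Q$-learning with Upper Confidence Bound (UCB) exploration by $\tilde O(K^{(d+1)/(d+2)})$, where $K$ is the number of episodes and $d$ is the covering dimension. Their bound rests on two assumptions about the algorithm's own iterates. We determine what holds without them. We fix the horizon $H\ge2$, a system of nested partitions and a learning rate $(\lambda+1)/(\lambda+t)$. New cells keep the value and counter of their parent, and the bonus is a sufficiently large polylogarithmic multiple of $t^{-1/2}$. For Lipschitz problems we find the worst-case regret, up to logarithms, in terms of $H$, $\lambda$, $d$ and the ambient dimension $n$. With the learning rate $1/t$, the exponent $(d+1)/(d+2)$ survives exactly when $n\le2d+2$. With no bound on $n$, the exponent is $1-\frac1{d+2}\left(\frac2{d+2}\right)^{H-1}$ for every $\lambda$. For two actions and partitions with a well-defined growth rate, we also characterize the individual spaces on which the covering exponent holds.

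**Keywords:** reinforcement learning; $Q$-learning; adaptive discretization; regret lower bound; covering dimension

## 1. Background

### 1.1. Optimistic Q-Learning

In an episodic Markov Decision Process (MDP), an agent makes $H$ decisions in each of $K$ episodes without knowing the transition law. Optimistic $Q$-learning keeps an upper estimate of the value of every state-action pair and acts greedily. Each estimate is a weighted average of past targets. A target consists of a reward, an exploration bonus and the estimated value of the next state. Errors therefore pass from later steps to earlier ones.

### 1.2. Fixed and Adaptive Discretization

In a metric space, nearby pairs can share an estimate. One can fix a fine partition in advance, or begin with one cell and split cells as visits accumulate. In the second approach it is natural to let new cells inherit the parent's estimate and visit count. An error stored in the parent must then be averaged away separately in every descendant. This paper measures the cost of doing so.

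## 2. Introduction

Jin et al. [1] proved regret bounds for tabular $Q$-learning with a UCB bonus and the learning rate $(H+1)/(H+t)$. Song and Sun [2] ran this method on a fixed net and obtained regret $\tilde O(K^{(d+1)/(d+2)})$. Sinclair, Banerjee and Yu [3] stated the same rate for an adaptive partition with inheritance, and later studied tree-based partitions [4]. Cao and Krishnamurthy [5], in the corrected version of their paper, observed that an inherited sample appears many times in the regret decomposition, which breaks the argument of [1]. They removed inheritance from the algorithm and proved a bound for spaces with a finite doubling constant. Their observation is the closest earlier work and the mechanism behind our examples. It does not determine the regret of the original algorithm.

Ye and Chen [6] use the learning rate $1/t$. They assume that the next-step errors stored in a cell are comparable to its bonus, and that few episodes meet an unvisited cell. They also distinguish the covering dimension $d$ from the Euclidean dimension $n$, which enters their bound only through a constant. We ask how far their assumptions can be removed, and whether $n$ then stays out of the exponent.

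For a fixed horizon, fixed nested partitions and inherited values and counters, we prove the following.

1. **A matching pair of bounds (Theorem 1).** The upper bound needs neither assumption of [6]. The lower bound uses two actions and independent, identically distributed (i.i.d.) initial states. For the rate $1/t$, the assumptions can be dropped when $n\le2d+2$ and cannot be dropped otherwise.
2. **A criterion for a given space (Theorem 2).** For two actions and partitions with a well-defined growth rate, the covering exponent holds exactly when the quasi-Assouad dimension is at most an explicit threshold.
3. **A counterexample to the bound stated in [3] (Corollary 1).** In a non-doubling space with $d=1$ and $H=2$, that algorithm has regret $\tilde\Omega(K^{7/9})$ instead of $\tilde O(K^{2/3})$.

We borrow two geometric notions. The quasi-Assouad dimension is due to Lü and Xi [7]. Our Euclidean examples are products of polynomial sequences, whose two-scale covering behavior was computed by Fraser and Yu [8]. We prove the facts about them that we need.

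## 3. Notation and Settings

### 3.1. Q-Learning

Let $\mathcal X=\mathcal S\times\mathcal A$ be a compact metric space of diameter at most 1. Step $h\in[H]$ has a reward function $r_h:\mathcal X\to[0,1]$ and a transition kernel $\mathcal P_h$. The optimal values satisfy

$$Q_h^*=r_h+\mathcal P_hV_{h+1}^*,\qquad V_h^*(x)=\sup_aQ_h^*(x,a),\qquad V^*_{H+1}=0 .$$

The pair visited at step $h$ of episode $k$ is $z_h^k=(x_h^k,a_h^k)$.

### 3.2. Lipschitz Assumption

We allow either of two conditions, required for every $h$:

- **(L1)** $\mathcal P_hV_{h+1}^*$ is $L$-Lipschitz on $\mathcal X$.
- **(L2)** $Q_h^*$ is $L$-Lipschitz on $\mathcal X$.

Condition (L2) is that of [3]. In [6], $V^*$ is $D$-Lipschitz and the transitions are *pathwise $M$-Lipschitz*. We take this to mean that the next states from any $z,z'$ can be coupled to lie within $M\operatorname{dist}(z,z')$ of each other almost surely. This implies (L1) with $L=DM$.

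### 3.3. Performance Measure

An adversary chooses the initial states. If $\pi_k$ is the policy of episode $k$, then

$$\operatorname{Regret}(K)=\sum_{k=1}^K\left(V_1^*-V_1^{\pi_k}\right)(x_1^k).$$

### 3.4. Nested Partitions

**Definition 1.** A *hierarchy* is a sequence $\mathcal C_0=\{\mathcal X\},\mathcal C_1,\dots$ of successively finer finite measurable partitions whose level-$j$ cells have diameter at most $2^{-j}$. Let $G(j,m)$ be the largest number of level-$(j+m)$ cells inside one level-$j$ cell. For $0<d<n\le\infty$, we call it a *$(d,n)$-hierarchy* if, for some $C_0\ge1$ and all $j,m\ge0$,

$$|\mathcal C_j|\le C_02^{dj},\qquad G(j,m)\le C_02^{nm}.$$

The second condition is void when $n=\infty$.

For example, dyadic cubes give a $(d,n)$-hierarchy on any compact subset of $([0,1]^n,\ell^\infty)$ with covering numbers $O(r^{-d})$. We regard cells of different levels as different, even if they are equal as sets.

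A *two-action hierarchy* has $\mathcal A=\{0,1\}$, with the actions at distance 1, and the maximum metric on $\mathcal X$. Its cells of level $j\ge1$ are the sets $E\times\{a\}$, where $E$ is a level-$j$ cell of a hierarchy on $\mathcal S$.

### 3.5. Iterative Updating Rule

Fix $\lambda\ge0$ and $q\ge1$. The algorithm uses learning rates $\alpha_t$, bonuses $b_t$ and integer splitting thresholds $\tau_j$ satisfying

$$\alpha_t=\frac{\lambda+1}{\lambda+t},\qquad b_t=\frac B{\sqrt t},\qquad \kappa4^j\le\tau_j\le2\kappa4^j,\qquad 1\le B,\kappa\le(\log K)^q. \tag{1}$$

Each step has an active partition, an estimate $Q_h$ and a counter $N_h$. We put $V_h(x)=\min\{H,\max_aQ_h(x,a)\}$ and $V_{H+1}=0$, and assume that the maximum is attained. A superscript $k$ denotes a value at the start of episode $k$.

**Definition 2** (Update). Let $E$ be the active cell containing $z_h^k$, and let $t=N_h(z_h^k)+1$. For every $z\in E$, set $N_h(z)\leftarrow t$ and

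$$Q_h(z)\leftarrow(1-\alpha_t)Q_h(z)+\alpha_t\left[\tilde r+V_{h+1}(x_{h+1}^k)+b_t\right].$$

The bracket is the *target*. We allow either $\tilde r=r_h(z)$ together with (L1), as in [6], or $\tilde r=r_h(z_h^k)$ together with (L2), as in [3].

The tuning of [6] is $\lambda=0$, $B=c\sqrt{H^3\log(K/\delta)}$ and $\tau_j=\lfloor(B/8L)^24^j\rfloor$. That paper leaves the choice of new balls open, and we use a fixed hierarchy. Its pseudocode resets neither values nor counters, and its Equation (8) requires the $i$th update to use $\alpha_i$. We follow that reading. Its prose can also be read as recounting past visits after a split. Appendix A treats this second reading.

Write $\alpha_t^i=\alpha_i\prod_{l=i+1}^t(1-\alpha_l)$.

**Lemma 1.** *For $1\le s\le t$:*

1. $(s/t)^{\lambda+1}\le\sum_{i\le s}\alpha_t^i\le s/t$.
2. $\alpha_t^s\le C_\lambda\,s^\lambda t^{-\lambda-1}$.
3. $\sum_{i\le t}(\alpha_t^i)^2\le(\lambda+1)/t$ *and* $t^{-1/2}\le\sum_{i\le t}\alpha_t^i\,i^{-1/2}\le2t^{-1/2}$.

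**Proof.** Since $\alpha_1=1$, the first sum telescopes to $\prod_{l=s+1}^t\frac{l-1}{l+\lambda}$. By Bernoulli's inequality, each factor lies between $(\frac{l-1}l)^{\lambda+1}$ and $\frac{l-1}l$. This proves part 1.

The inequality $1-y\le e^{-y}$ bounds the same product by $\left(\frac{\lambda+s+1}{\lambda+t+1}\right)^{\lambda+1}$. Multiplying by $\alpha_s$ gives part 2.

The weights sum to 1 and are nondecreasing in $i$, because $\alpha_t^{i+1}/\alpha_t^i=(\lambda+i)/i$. Their squares therefore sum to at most $\alpha_t$. The weighted mean of $i^{-1/2}$ lies between its smallest value and its unweighted mean, which gives part 3. $\square$

## 4. Algorithm and Theorems

Throughout, $H$ is fixed and $K$ is large. The symbols $\tilde O$, $\tilde\Omega$, $\lesssim$ and $\gtrsim$ hide factors $C(\log K)^C$, where $C$ depends only on $H$, $\lambda$, $q$ and the constants of the hierarchy. Define

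$$\gamma=\frac d{n-d},\qquad \omega=\frac{(1+\gamma)(d+2)}2,\qquad \sigma=\frac{2(\lambda+1)}{n+2},$$

with $\gamma=\sigma=0$ when $n=\infty$. The regret is governed by

$$\theta_H=\min\left\{\frac1{d+2},\ \ \sigma+\omega^{1-H}\left(\frac1{d+2}-\sigma\right)\right\}.$$

For $H\ge2$, we have $\theta_H=1/(d+2)$ if and only if

$$n\le n^*:=2(\lambda+1)(d+2)-2 .$$

No active cell has level above $J=\lfloor1+\log_4K\rfloor$. For $\delta\in(0,1)$, put $\iota=\log(4HK|\mathcal C_J|/\delta)$. Our upper bounds require

$$B\ge H\sqrt{(\lambda+1)\iota}+L\sqrt{2\kappa}. \tag{2}$$

The tuning of [6] satisfies (2) when its constant $c$ is large enough in terms of $d$. Our lower bounds do not require (2).

**Theorem 1.** *Fix $H\ge2$, $\lambda\ge0$ and $0<d<n\le\infty$. Run Algorithm 1 with a tuning satisfying (1).*

*(a) On any $(d,n)$-hierarchy, suppose that (2) and the applicable condition (L1) or (L2) hold. Then, with probability at least $1-\delta$,*

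$$\operatorname{Regret}(K)=\tilde O\left(K^{1-\theta_H}\right).$$

*(b) Let $n$ be an integer or $\infty$. There is a compact space $\mathcal S$ of covering dimension $d$, contained in $[0,1]^n$ if $n<\infty$, and a two-action $(d,n)$-hierarchy with the following property. For every large $K$, there is an MDP on which, with probability at least $1-1/K$,*

$$\operatorname{Regret}(K)=\tilde\Omega\left(K^{1-\theta_H}\right).$$

*This MDP has i.i.d. initial states and satisfies both (L1) and (L2) with $L=1$. Each $V_h^*$ is constant, and the transitions are pathwise $M$-Lipschitz with $M$ independent of $K$.*

For $d=1$, the regret exponent $1-\theta_H$ takes these values.

| Setting | $H=2$ | Limit as $H\to\infty$ |
|---|---|---|
| $\alpha_t=1/t$, $n\le4$ | $2/3$ | $2/3$ |
| $\alpha_t=1/t$, $n=5$ | $31/45$ | $5/7$ |
| any $\lambda$, $n=\infty$ | $7/9$ | $1$ |

The second row is attained on $\mathcal S=\{0,1,2^{-4},3^{-4},\dots\}^5$.

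The next theorem concerns a single space. The *quasi-Assouad dimension* $n_{\rm qA}$ of a hierarchy is the infimum of those $s$ such that, for every $\eta>0$, the ratio $G(j,m)/2^{sm+\eta(j+m)}$ is bounded over all $j,m$.

**Theorem 2.** *Let $\mathcal S$ have diameter 1. Fix $\lambda\ge0$ and a two-action hierarchy with $j^{-1}\log_2|\mathcal C_j|\to d\in(0,\infty)$. Run Algorithm 1 with a tuning satisfying (1).*

*(a) Suppose $n_{\rm qA}\le n^*$. For every fixed $H$, under (2) and the applicable Lipschitz condition, the regret is at most $K^{(d+1)/(d+2)+o(1)}$ with probability at least $1-\delta$.*

*(b) Suppose $n_{\rm qA}>n^*$, and let $H=2$. There is $\eta_0>0$ such that, for infinitely many $K$, some MDP has regret at least $K^{(d+1)/(d+2)+\eta_0}$ with probability at least $1-1/K$. This MDP has the properties listed at the end of Theorem 1(b).*

**Algorithm 1** (Adaptive $Q$-learning with inheritance).

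1. For every $h$, start with the active partition $\{\mathcal X\}$, $Q_h\equiv H$ and $N_h\equiv0$.
2. For $k=1,\dots,K$, receive $x_1^k$. Then, for $h=1,\dots,H$:
   - Play $a_h^k\in\arg\max_aQ_h(x_h^k,a)$ and observe $x_{h+1}^k$.
   - Update the active cell $E\ni z_h^k$ by Definition 2.
   - If $E$ has level $j$ and its counter equals $\tau_j$, replace it by its children. Leave $Q_h$ and $N_h$ unchanged.

The counter $N_h(z)$ is the number of updates that $Q_h(z)$ has received. An active cell of level $j\ge1$ has its counter in $[\tau_{j-1},\tau_j)$. We call the first $\tau_0$ updates at each step *root updates*.

## 5. Main Analysis

We regard the errors at one step as vectors indexed by episodes:

$$u_h(k)=(Q_h^k-Q_h^*)(z_h^k),\qquad \phi_h(k)=(V_h^k-V_h^*)(x_h^k).$$

Greedy selection gives $\phi_h\le u_h$. Also $\phi_{H+1}=0$.

For episode $k$, let $t=N_h^k(z_h^k)$, and let $k_1<\dots<k_t$ be the earlier episodes in which $Q_h(z_h^k)$ was updated. With $\Lambda=4B+(H+1)\sqrt{\tau_0}$, define

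$$(T_hf)(k)=\sum_{\tau_0<i\le t}\alpha_t^if(k_i),\qquad \beta_h(k)=\frac\Lambda{\sqrt{\max\{1,t\}}}.$$

The operator $T_h$ is an analogue of Hardy's averaging operator on the tree of cells. The tabular argument of [1] bounds it on $\ell^1$. We instead use a different $\ell^p$ norm at each step.

### 5.1. Concentration of Measure

The next lemma adapts Lemma 4.3 of [1].

**Lemma 2.** *Assume (2) and the applicable Lipschitz condition. With probability at least $1-\delta$, for every $h$ we have $\phi_h\ge0$ and*

$$u_h\le\beta_h+T_h\phi_{h+1}, \tag{3}$$

*and moreover*

$$\operatorname{Regret}(K)\le\sum_{h=1}^H\|u_h\|_1+H^2\sqrt{K\iota}. \tag{4}$$

**Proof.** Fix $z$ with $t=N_h^k(z)\ge1$, and let $k_i$ be its update episodes. Unrolling Definition 2 gives

$$(Q_h^k-Q_h^*)(z)=\sum_{i=1}^t\alpha_t^i\left[\phi_{h+1}(k_i)+\xi_i+\rho_i+b_i\right], \tag{5}$$

where

$$\xi_i=V_{h+1}^*(x_{h+1}^{k_i})-\mathcal P_hV_{h+1}^*(z_h^{k_i}),\qquad \rho_i=\tilde r+\mathcal P_hV_{h+1}^*(z_h^{k_i})-Q_h^*(z).$$

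If update $i$ occurs at level $j$, then $i\le2\kappa4^j$. Hence $|\rho_i|\le L2^{-j}\le L\sqrt{2\kappa/i}$.

Whether an episode updates $z$ is known before its next state is drawn. The $\xi_i$, set to zero for updates that never occur, therefore form a martingale difference sequence. This sequence depends on $z$ only through its level-$J$ cell. Apply the Azuma–Hoeffding inequality and Lemma 1, and take a union bound over $h$, $t$ and $\mathcal C_J$. With probability at least $1-\delta/2$, in all cases,

$$\Big|\sum_{i\le t}\alpha_t^i\xi_i\Big|\le H\sqrt{(\lambda+1)\iota/t}.$$

By (2) and Lemma 1, it follows that

$$0\le\sum_{i\le t}\alpha_t^i(\xi_i+\rho_i+b_i)\le4B/\sqrt t.$$

Backward induction in (5) now gives $Q_h^k\ge Q_h^*$ and $\phi_h\ge0$. The root updates have total weight at most $\min\{1,\tau_0/t\}\le\sqrt{\tau_0/t}$, and $\phi_{h+1}\le H$. This proves (3) for $t\ge1$. For $t=0$, use $u_h(k)\le H\le\Lambda$.

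The regret of episode $k$ is the conditional expectation, at its start, of

$$\sum_h\left(V_h^*(x_h^k)-Q_h^*(z_h^k)\right)\in[0,H^2].$$

By optimism and greedy selection, the $h$th summand is at most $u_h(k)$. A second application of Azuma–Hoeffding gives (4). $\square$

### 5.2. Propagation of Inherited Errors

The bounds in this subsection hold for every run of the algorithm.

**Lemma 3.** *For any hierarchy and any $d>0$,*

$$\|\beta_h\|_{d+2}^{d+2}\le2\kappa(2\Lambda)^{d+2}\sum_{j\le J}2^{-dj}|\mathcal C_j|.$$

*In particular, $\|\beta_h\|_{d+2}\lesssim1$ on a $(d,n)$-hierarchy.*

**Proof.** At most $2\kappa4^j|\mathcal C_j|$ episodes update a level-$j$ cell at step $h$. In each of them, $\beta_h(k)\le2\Lambda2^{-j}$. $\square$

**Lemma 4.** *For any hierarchy and $0<\theta'\le\theta\le1$,*

$$\|T_hf\|_{1/\theta'}\lesssim\|f\|_{1/\theta}\ \max_{\substack{j\ge1,\ m\ge0\\ j+m\le J}}\ \frac{\left(4^{j+m}G(j,m)\right)^{\theta'}}{4^{\theta j+(\lambda+1)m}}. \tag{6}$$

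**Proof.** Fix $m\ge0$. For each cell $E$ of level $j\ge1$, consider the following block of the matrix $T_h$. Its columns are the episodes in which the updated cell is $E$. Its rows are the episodes in which the updated cell has level $j+m$ and lies in $E$.

The block has at most $\tau_j$ columns and at most $G(j,m)\tau_{j+m}$ rows. Each nonzero entry is some $\alpha_t^i$ with $i\le\tau_j$ and $t\ge\tau_{j+m-1}$. By Lemma 1, it is at most

$$w=C'_\lambda\,\kappa^{-1}4^{-j-(\lambda+1)m}.$$

By Hölder's inequality, the norm of the block from $\ell^{1/\theta}$ to $\ell^{1/\theta'}$ is at most

$$w\,\tau_j^{1-\theta}\left(G(j,m)\tau_{j+m}\right)^{\theta'}.$$

Since $\kappa^{\theta'-\theta}\le1$, this is at most a constant times the fraction in (6).

For fixed $m$, different blocks have disjoint rows and disjoint columns. Since $1/\theta'\ge1/\theta$, the norm of their sum is at most the largest block norm. Every nonzero entry of $T_h$ belongs to one block for one value of $m\le J$. Summing over $m$ finishes the proof. $\square$

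Define

$$\Phi(\theta)=\frac{\theta+(\lambda+1)\gamma}\omega=\sigma+\frac{\theta-\sigma}\omega .$$

For finite $n$, the two expressions agree because $d(1+\gamma)=n\gamma$, so that $\omega-1=\gamma(n+2)/2$. The exponents of Section 4 satisfy

$$\theta_1=\frac1{d+2},\qquad \theta_{s+1}=\min\{\theta_s,\Phi(\theta_s)\}.$$

When $n>n^*$, this minimum is always $\Phi(\theta_s)$.

**Lemma 5.** *On a $(d,n)$-hierarchy, let $0<\theta\le1$ and $\theta'=\min\{\theta,\theta_1,\Phi(\theta)\}$. Then $\|T_hf\|_{1/\theta'}\lesssim\|f\|_{1/\theta}$. Moreover,*

$$\|T_hf\|_{d+2}\lesssim\|f\|_2. \tag{7}$$

**Proof.** We have $G(j,m)\le C_02^g$, where $g=\min\{nm,d(j+m)\}$ and $g=0$ if $m=0$. By Lemma 4, it suffices to show that

$$\psi(j,m):=\theta'(2j+2m+g)-2\theta j-2(\lambda+1)m\le0 .$$

For finite $n$, the function $\psi$ is linear on each of the cones $0\le m\le\gamma j$ and $0\le\gamma j\le m$. On their boundary rays,

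$$\begin{aligned}
\psi(1,0)&=2(\theta'-\theta)\le0,\\
\psi(1,\gamma)&=2\omega\left(\theta'-\Phi(\theta)\right)\le0,\\
\psi(0,1)&=(d+2)\theta'-2(\lambda+1)<0 .
\end{aligned}$$

For $n=\infty$, the case $m=0$ is unchanged. If $m\ge1$, then

$$\psi=j\left[(d+2)\theta'-2\theta\right]+m\left[(d+2)\theta'-2(\lambda+1)\right]\le0,$$

because $\Phi(\theta)=2\theta/(d+2)$.

Every $(d,n)$-hierarchy is also a $(d,\infty)$-hierarchy. Taking $n=\infty$ and $\theta=1/2$ gives (7). $\square$

**Lemma 6.** *Suppose that there are two actions. Let $Z$ be a set of episodes in which $x_h^k$ is always the same state. Then $\|\mathbf 1_Z\beta_h\|_2\lesssim1$ and $\|\mathbf 1_ZT_hf\|_2\lesssim\|f\|_2$.*

**Proof.** Each counter value occurs at most once per action in $Z$. Hence $\|\mathbf 1_Z\beta_h\|_2^2\le2\Lambda^2(2+\log K)$.

The rows in $Z$ involve at most two cells of each level. The proof of Lemma 4 therefore applies with 2 in place of $G(j,m)$. For $\theta=\theta'=1/2$, the fraction in (6) is then at most $\sqrt2$. $\square$

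## 6. Regret Lower Bound in Covering Dimension

The construction fills one cell with inflated targets and then spreads the visits over its many descendants. These descendants supply a longer run of inflated targets to the preceding step, where the process repeats.

### 6.1. A Family of Hard MDPs

Fix a two-action hierarchy. Choose a state $o$, finite nonempty sets $U_1,\dots,U_H\subset\mathcal S$, positive numbers $K_1=K,K_2,\dots,K_H$, and levels $l_h,j_h$ such that:

- **(H1)** The points of $U_h$ lie in distinct cells of level $l_h\ge1$.
- **(H2)** For $h<H$, the set $U_h$ lies in one cell of level $j_h$, where $1\le j_h\le l_h$ and $2\tau_{j_h}\le K_{h+1}$.
- **(H3)** For $h\ge2$, the set $U_h$ avoids the level-1 cell of $o$.

Define

$$t_h=\tau_{l_h}+\frac{2K_h}{|U_h|}+\log(HK|U_h|),$$

$$\varepsilon_H=t_H^{-1/2},\qquad \varepsilon_h=\max\left\{t_h^{-1/2},\ \varepsilon_{h+1}\left(\frac{\tau_{j_h}}{t_h}\right)^{\lambda+1}\right\},\qquad \Delta=\frac{\varepsilon_1}2 . \tag{8}$$

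Every $\varepsilon_h$ is at most $\tau_0^{-1/2}\le1$.

The MDP is as follows.

- Initial states are i.i.d. and uniform on $U_1$.
- At step 1, action 0 pays $\Delta$ and leads to $o$. Action 1 pays nothing and leads to a uniform point of $U_2$.
- At steps $2\le h<H$, the action is irrelevant. State $o$ leads to $o$, and every other state leads to a uniform point of $U_{h+1}$.
- All rewards after step 1 are zero, and step $H$ leads to $o$.

Thus $V_1^*\equiv\Delta$ and $V_h^*\equiv0$ for $h\ge2$. Both (L1) and (L2) hold with $L=1$. Couple all transitions at a step through one uniform draw. They are then pathwise $M$-Lipschitz, with $M=1$ if $H=2$, and with $M=1/\operatorname{dist}(o,\mathcal S\setminus\{o\})$ if $o$ is isolated.

Call an episode an *excursion* if it begins with action 1. The regret equals $\Delta$ times the number of excursions.

**Lemma 7.** *With probability at least $1-1/K$, both of the following hold.*

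1. *For $2\le h\le H$, we have $\phi_h(k)\ge\varepsilon_h$ in each of the first $K_h$ excursions.*
2. *In every episode, $Q_1^k(x_1^k,1)\ge\varepsilon_1$.*

**Proof.** *Counters.* The successive arrivals in $U_h$ at step $h$ can be drawn in advance as an i.i.d. uniform sequence. A binomial variable $Y$ with mean at most $\mu$ satisfies $\mathbb Ee^Y\le e^{2\mu}$, so $\Pr(Y\ge2\mu+s)\le e^{-s}$. By a union bound, with probability at least $1-1/K$, for every $h$ no point occurs more than $t_h-\tau_{l_h}$ times among the first $K_h$ arrivals. We work on this event.

Let $x\in U_h$. Once the active cell of $(x,a)$ has level at least $l_h$, conditions (H1) and (H3) show that only visits to $x$ update it. Hence $N_h(x,a)\le t_h$ throughout the first $K_h$ arrivals.

*The bonus.* Every target is at least its bonus, and the initial estimate is $H$. During these arrivals, all estimates on $U_h\times\mathcal A$ are therefore at least $t_h^{-1/2}$. This settles $h=H$ and the first term of the maximum in (8).

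*Inheritance.* Let $h<H$, and suppose that part 1 holds at step $h+1$. Call an update at step $h$ *high* if its target is at least $\varepsilon_{h+1}$. Root updates are high because their bonuses are at least $\tau_0^{-1/2}$. Updates in the first $K_{h+1}$ excursions are high by the induction hypothesis. By (H2), all points of $U_h\times\{a\}$ are updated together until their common counter reaches $\tau_{j_h}$.

Call $(x,a)$ *loaded* if all of its updates so far with index at most $\tau_{j_h}$ were high. All other targets are nonnegative. By part 1 of Lemma 1, a loaded pair with counter at most $t_h$ satisfies

$$Q_h(x,a)\ge\varepsilon_{h+1}(\tau_{j_h}/t_h)^{\lambda+1}.$$

It remains to find loaded pairs.

Suppose $h\ge2$. By (H3), every non-root update on $U_h\times\mathcal A$ occurs in an excursion. Both actions are therefore loaded during the first $2\tau_{j_h}\le K_{h+1}$ excursions. If that many excursions occur, one action is played at step $h$ in at least $\tau_{j_h}$ of them. Its first $\tau_{j_h}$ updates are then complete, so it stays loaded at every point of $U_h$. Since $V_h$ maximizes over actions, part 1 follows at step $h$.

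Suppose $h=1$. Every non-root update on $U_1\times\{1\}$ occurs in an excursion, and every excursion raises the common counter until it reaches $\tau_{j_1}\le K_2$. Thus action 1 is always loaded. This proves part 2. $\square$

**Lemma 8.** *On a two-action $(d,\infty)$-hierarchy, with probability at least $1-1/K$,*

$$\operatorname{Regret}(K)\ge\Delta\left(K-\tilde O\big(\Delta^{-(d+2)}\big)\right).$$

*If $|U_1|=1$, then $\Delta^{-(d+2)}$ can be replaced by $\Delta^{-2}$.*

**Proof.** In this MDP, (3) holds surely, even without (2). Indeed, in (5) we have $\xi_i=0$ for all updates, $\rho_i=0$ for non-root updates, and $\rho_i\le1$ for root updates. Also, $0\le\phi_h\le u_h$ for $h\ge2$.

Let $Z$ be the set of episodes that begin with action 0. For $k\in Z$, every earlier non-root update of $Q_h(z_h^k)$ occurred in an episode of $Z$. At step 1, this holds because non-root cells contain only one action. At later steps, it follows from (H3). Therefore

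$$\mathbf 1_Zu_h\le\mathbf 1_Z\beta_h+\mathbf 1_ZT_h(\mathbf 1_Z\phi_{h+1}).$$

Episodes in $Z$ stay at $o$ from step 2 onward. Lemma 6 and backward induction give $\|\mathbf 1_Z\phi_2\|_2\lesssim1$.

On the event of Lemma 7, action 0 can be chosen only when its estimate is at least $2\Delta$. Its true value is $\Delta$, so $u_1\ge\Delta$ on $Z$. By Lemma 3 and (7),

$$\Delta|Z|^{1/(d+2)}\le\|\beta_1\|_{d+2}+\|T_1(\mathbf 1_Z\phi_2)\|_{d+2}\lesssim1 .$$

If $|U_1|=1$, Lemma 6 also applies at step 1 and gives $\Delta|Z|^{1/2}\lesssim1$. In both cases, the regret is $\Delta(K-|Z|)$. $\square$

### 6.2. Extremal State Spaces

**Lemma 9.** *Let $0<d<n$, with $n$ an integer or $\infty$. There is a compact space $\mathcal S$ of covering dimension $d$, contained in $[0,1]^n$ if $n<\infty$, with a two-action $(d,n)$-hierarchy, an isolated point $o$ and finite sets $W_j$, $j\ge1$, such that for some constants $c,C>0$:*

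1. *$W_j$ lies in one level-$j$ cell and avoids the level-1 cell of $o$.*
2. *Its points lie in distinct cells of some level $l(j)\in[j,(1+\gamma)j+C]$.*
3. *$|W_j|\ge c\,2^{d(1+\gamma)j}$.*

**Proof.** *Finite $n$.* Take

$$F=\{0\}\cup\{s^{-1/\gamma}:s=1,2,\dots\},\qquad \mathcal S=F^n,\qquad o=(1,\dots,1).$$

Use the $\ell^\infty$ metric and half-open dyadic cubes, assigning the endpoint 1 to the last interval.

Apart from at most $r^{-\gamma/(1+\gamma)}$ points, $F$ lies in $[0,r^{1/(1+\gamma)}]$. It therefore meets $O(r^{-\gamma/(1+\gamma)})=O(r^{-d/n})$ dyadic intervals of length $r$. This gives a $(d,n)$-hierarchy. Put

$$W_j=\{s^{-1/\gamma}:s\in\mathbb N,\ 2^{\gamma j}<s\le2^{\gamma j+1}\}^n\subset[0,2^{-j})^n .$$

This set has at least $2^{-n}2^{n\gamma j}=2^{-n}2^{d(1+\gamma)j}$ points. By the mean value theorem, their mutual distances are at least $c'2^{-(1+\gamma)j}$. This proves parts 1–3 and shows that the covering dimension is exactly $d$.

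*Infinite $n$.* Take disjoint sets $W_j$ with $|W_j|=\lceil2^{dj}\rceil$, and two further points $o$ and $*$. Put $|o|=1$, $|*|=0$, and $|x|=\frac34\,2^{-j}$ for $x\in W_j$. Let distinct points $x,y$ have distance $\max\{|x|,|y|\}$. This is a compact ultrametric space.

For $l\ge1$, let the level-$l$ cells be the open balls of radius $2^{-l}$. These are the set $\{*\}\cup\bigcup_{j\ge l}W_j$ and the remaining singletons. There are $\Theta(2^{dl})$ of them, so the covering dimension is $d$. Parts 1–3 hold with $l(j)=j+1$. $\square$

## 7. Conclusions of the Main Theorems

### 7.1. Proof of Theorem 1

**Part (a).** Work on the event of Lemma 2. We claim that

$$\|u_h\|_{1/\theta_{H-h+1}}\lesssim1\qquad\text{for all }h.$$

For $h=H$, this follows from (3) and Lemma 3. For $h<H$, use $0\le u_h\le\beta_h+T_hu_{h+1}$. Lemma 3 bounds the first term, since $1/\theta_{H-h+1}\ge d+2$. Lemma 5 with $\theta=\theta_{H-h}$ and the induction hypothesis bound the second.

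The sequence $\theta_s$ is nonincreasing, so Hölder's inequality gives $\|u_h\|_1\lesssim K^{1-\theta_H}$ for all $h$. Now apply (4).

**Part (b) when $n>n^*$.** Use the space of Lemma 9. For $1\le h\le H+1$, let $K_h=K^{\omega^{1-h}}$, so that $K_h=K_{h+1}^\omega$. For $h\le H$, let $j_h$ be the largest integer with $4\kappa4^{j_h}\le K_{h+1}$. Set $U_h=W_{j_h}$ and $l_h=l(j_h)$. Conditions (H1)–(H3) hold for large $K$.

We have $\tau_{j_h}\ge K_{h+1}/16$ and $|U_h|\gtrsim K_{h+1}^{d(1+\gamma)/2}$. Since $\omega-d(1+\gamma)/2=1+\gamma$,

$$t_h\lesssim K_{h+1}^{1+\gamma}=K_h^{2/(d+2)} .$$

In particular, $\varepsilon_H\gtrsim K_H^{-\theta_1}$. If $\varepsilon_{h+1}\gtrsim K_{h+1}^{-\theta}$, then (8) gives

$$\varepsilon_h\gtrsim K_{h+1}^{-\theta-(\lambda+1)\gamma}=K_h^{-\Phi(\theta)}.$$

By induction, $\Delta\gtrsim K^{-\theta_H}$. Since $(d+2)\theta_H<1$, the subtracted term in Lemma 8 is $o(K)$. The regret is thus at least $\Delta K/2\gtrsim K^{1-\theta_H}$.

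**Part (b) when $n\le n^*$.** Use the same lemma, with $K_h=K$ for all $h$. Let $U_1$ be a single state, and let $j_1=l_1$ be the largest integer with $4\kappa4^{j_1}\le K$. For $h\ge2$, take $U_h=W_j$, $j_h=j$ and $l_h=l(j)$, where $j=\lfloor\omega^{-1}\log_4K\rfloor$. Again (H1)–(H3) hold for large $K$.

Now $t_2\lesssim K^{2/(d+2)}$, while $t_1\le3K$ and $\tau_{j_1}\ge K/16$. Hence $\Delta\gtrsim K^{-1/(d+2)}$. The last sentence of Lemma 8 gives regret at least $\Delta K/2\gtrsim K^{1-\theta_H}$. $\square$

**Corollary 1.** *For every $d>0$ and fixed $H\ge2$, the bound $\tilde O(H^{5/2}K^{(d+1)/(d+2)})$ stated for Algorithm 1 of [3] fails on some compact metric space of covering dimension $d$.*

**Proof.** Use the ultrametric space of Lemma 9, with two actions. Open balls of equal radius are equal or disjoint, so every choice of nets in [3] produces our hierarchy. That algorithm is then ours with $\lambda=H$, $\tau_j=4^j$ and $B=2\sqrt{H^3\log(4HK/\delta)}+4$. Theorem 1(b) applies with $n=\infty$. $\square$

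### 7.2. Proof of Theorem 2

**Part (a).** Lemma 3 gives $\|\beta_h\|_{d+2}\le K^{o(1)}$. For $\theta=\theta'=1/(d+2)$, the fraction in (6) equals

$$\left(2^{-n^*m}G(j,m)\right)^{1/(d+2)}.$$

Since $n_{\rm qA}\le n^*$ and $j+m\le J$, this is at most $K^{o(1)}$, uniformly in $j$ and $m$. Induction in (3) gives $\|u_h\|_{d+2}\le K^{o(1)}$. Hölder's inequality and (4) finish the proof.

**Part (b).** There are $\eta\in(0,1)$ and a sequence of pairs $(j,m)$ with $j+m\to\infty$ such that

$$G(j,m)\ge2^{n^*m+\eta(j+m)}.$$

Eventually $j\ge1$, because $G(0,m)=2^{(d+o(1))m}$ and $d<n^*$. Set $K=4^{j+m}G(j,m)$. Far enough along the sequence, $4^{j+m}\le K\le2^{(d+3)(j+m)}$.

Take a level-$j$ cell of $\mathcal S$ with $G(j,m)$ descendants at level $j+m$. Let $U_1$ contain one state from each descendant, and put $j_1=j$ and $l_1=j+m$.

Let $K_2=2\tau_j$ and $l_2=\lceil2j/(d+2)\rceil$. Since $\mathcal S$ has diameter 1, it has at least two level-1 cells. Place $o$ in one with the fewest level-$l_2$ descendants. Let $U_2$ contain one state from each level-$l_2$ cell outside it. Then (H1)–(H3) hold, and $|U_2|\ge2^{dl_2}K^{-o(1)}$.

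It follows that $t_1\le4^{j+m}K^{o(1)}$ and $t_2\le4^{l_2}K^{o(1)}$. By (8),

$$\Delta\ge4^{-j/(d+2)-(\lambda+1)m}K^{-o(1)}.$$

With $\eta'=\eta/(d+4)$, we eventually have

$$K\Delta^{d+2}\ge2^{-n^*m}G(j,m)K^{-o(1)}\ge K^{\eta'}.$$

Choose $d'>d$ with $(1-\eta')(d'+2)<d+2$. The hierarchy is a $(d',\infty)$-hierarchy, and $\Delta^{-(d'+2)}$ is at most a power of $K$ with exponent below 1. Lemma 8 therefore gives

$$\operatorname{Regret}(K)\ge\tfrac12\Delta K\ge\tfrac12K^{(d+1+\eta')/(d+2)}.$$

Any $\eta_0<\eta'/(d+2)$ works. $\square$

### 7.3. Discussion and Conclusions

For the algorithm studied here, Theorem 1 shows how far the result of [6] can be made unconditional. With the rate $1/t$, its two assumptions are unnecessary when $n\le2d+2$. In any larger finite dimension, the covering exponent is recovered exactly by the learning rates with

$$\lambda+1\ge\frac{n+2}{2(d+2)}.$$

No fixed $\lambda$ works in all compact metric spaces.

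Our examples do not contradict the conditional statement in [6], because they violate its first assumption. When $n>n^*$, the update with index $t=\tau_{j_1}$ of action 1 at step 1 receives a next-step error of at least $t^{-1/(d+2)}$, up to logarithms. The assumption allows only $t^{-1/2}$, up to logarithms.

The lower bounds concern this family of algorithms, and the hard MDP depends on $K$. A fixed net [2] attains the covering exponent on the same MDPs, so adaptive refinement with inheritance can be polynomially worse than a fixed discretization. Our logarithmic factors grow with $H$, and we make no claim about horizons that grow with $K$. Variants that discard or recompute the parent's estimate are outside the scope of the theorems.

## Appendix A. Recounting after a Split

Consider the second reading of [6]. At a split, $Q_h$ is kept, but each child's counter becomes the number of past visits inside that child. A precise estimate can then be paired with a large learning rate, and one unlucky sample can destroy optimism.

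**Proposition A1.** *Let $\lambda=0$ and $H=2$, and use the dyadic two-action hierarchy on $\mathcal S=[0,1]$. Assume (1) and $B\ge\sqrt{\tau_0}$. For large $K$, there are an MDP with $D=M=L=1$ and an adaptive choice of initial states on which the recounting algorithm has regret $\Omega(K/B^2)$ with probability at least $15/32$.*

For the tuning of [6] with fixed $\delta$, this regret is $\Omega(K/\log K)$.

**Proof.** Put $s=\lceil64B^2\rceil$, $\Delta=1/(16s)$ and $\Gamma=2B+(B+3)\tau_0$. Let $j$ be the least level with $\tau:=\tau_j\ge(\log K)^{q'}$, where $q'$ is sufficiently large in terms of $q$.

At step 1, action 0 pays $1/2-\Delta$ and leads to state 0. Action 1 pays nothing and leads to a fair coin toss $y\in\{0,1\}$. At step 2, the reward equals the state. Each play of action 0 at step 1 thus costs $\Delta$.

The adversary starts episodes at 0 until action 1 has been played $s-1$ times at step 1. It then uses $2^{-j-1}$ until there have been $\tau$ such plays in total, and uses 0 afterward.

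Draw the coins $y_1,y_2,\dots$ in advance. By Chebyshev's inequality and independence, with probability at least $15/32$,

$$\sum_{i\le\tau}y_i\le\tau/2+2\sqrt\tau\qquad\text{and}\qquad y_{\tau+1}=0 .$$

We show that on this event action 1 is played at most $\tau+1$ times at step 1. We may assume that its $(\tau+1)$st play occurs.

*Estimates at step 2.* Let $t$ be the number of visits to $(y,a)$, where $y\in\{0,1\}$. After the root splits, $t$ is also the counter there. Averaging the targets gives, at all times,

$$\frac1{\sqrt{\max\{\tau_0,t\}}}\le Q_2(y,a)\le y+\frac\Gamma{\sqrt{\max\{1,t\}}}. \tag{A1}$$

There are four such pairs, so the errors $\phi_2(k)$ sum to at most $12\Gamma\sqrt\tau$ over any $\tau$ episodes.

After $\tau$ coin tosses, state 0 has been visited at step 2 at least $\tau/4$ times. Some action was therefore selected there with $t\ge\tau/9$. At that time, both estimates at state 0 were at most $3\Gamma/\sqrt\tau$. By the lower bound in (A1), both visit counts were at least $\tau/(9\Gamma^2)$. From then on, $V_2(0)\le3\Gamma^2/\sqrt\tau\le1/8$.

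*Estimates at step 1.* The first $\tau$ plays of action 1 lie in one level-$j$ cell. After them,

$$Q_1(0,1)\le\frac12+\frac{(B+3)\tau_0}\tau+\frac{2+2B+12\Gamma}{\sqrt\tau}\le\frac12+\Delta .$$

That cell now splits, and the counter at $(0,1)$ falls to $s-1$. The next play of action 1 has learning rate $1/s$ and a target of at most $1/8+B/\sqrt s\le1/4$. It leaves

$$Q_1(0,1)\le\frac12+\Delta-\frac1{4s}=\frac12-3\Delta .$$

On the other hand, $Q_1(0,0)\ge1/2-\Delta$ at all times. Its root targets are at least $B/\sqrt{\tau_0}\ge1$, and its later targets are at least $1/2-\Delta$. Action 1 is therefore never played again at step 1, and the regret is at least $\Delta(K-\tau-1)$. $\square$
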